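# Sharp Rate Exponents for Fréchet Regressions with Finitely Many Links on Spheres and Hyperbolic Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonlinear Fréchet regression of Lin and Chen (2024) minimizes a weighted sum of squared distances, in which the weight combines finitely many covariate features with fitted links. We determine how far this form can be improved on a sphere or a hyperbolic space, under bounded isotropic noise whose level depends on a $p$-dimensional covariate in an unknown way. We allow any $q+1$ nonrandom features, which may change with the sample size $n$, and any data-dependent coefficients. The regression function is smooth, takes values in a small ball, and has linearly independent derivatives of orders $1$ to $q+1$ in normal coordinates. The last condition requires a sufficiently large response dimension. Let

$$\kappa=\min\Big\{a_1+\dots+a_p:\ a\in[0,\infty)^p,\ \ \#\{\alpha\in\mathbb N_0^p\setminus\{0\}:a\cdot\alpha<1\}\le q\Big\}.$$

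No such estimator has pointwise rate $n^{-1/(2+\kappa)-\epsilon}$, $\epsilon>0$, for all these noise laws, even if an oracle chooses the coefficients. For sufficiently small noise, the rate $n^{-1/(2+\kappa)}$ is attained. Thus the best exponent is $2/(p+4)$ with the $q=p$ links used by Lin and Chen, and an exponent that stays bounded away from zero requires exponentially many links in $p$. The lower bound holds even in a parametric model where root-$n$ estimation is possible.

## 1. Introduction

### 1.1 Related issues and our goals

Responses such as directions, shapes and covariance matrices cannot be averaged linearly in their intrinsic geometry. Petersen and Müller (2019) therefore defined global and local Fréchet regressions by applying Euclidean regression weights to squared distances. Bhattacharjee, Li and Xue (2023) constructed nonlinear weights from reproducing kernels. Lin and Chen (2024) proposed the weight

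$$s^{\mathcal N}(X,x,\beta)=1+\sum_{j=1}^p(X^{(j)}-\mu^{(j)})f_j(x,\beta),\tag{1.1}$$

whose links $f_j$ are fitted to the responses through $\beta$. Their representation theorem identifies the resulting nonlinear function in a Hilbert space. In a general metric space, their rates concern the population version of the weighted fit, which need not be the conditional Fréchet mean.

The usual rates for the conditional Fréchet mean assume regularity of more than the mean. Petersen and Müller (2019) and Schötz (2022) assume smooth conditional densities, and Schötz (2026) assumes Wasserstein–Hölder continuity of the conditional laws. Im and Kurisu (2026) use the latter condition or smoothness of the conditional Fréchet objective. They also prove minimax lower bounds by placing a Gaussian regression on an isometric copy of the real line. Those bounds reflect neither curvature nor the form of the estimator.

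Fitted links can compensate for some of the bias caused by curvature. This raises three questions.

1. Can better features, better links or a better estimator of $\beta$ restore the parametric rate?
2. If not, what does each additional link gain?
3. How many links are needed to avoid the curse of dimensionality?

We answer them for nondegenerate regression functions on spheres and hyperbolic spaces, with small isotropic noise. The main difficulty is that the links depend on the responses. A bias–variance calculation for one weight vector is therefore insufficient, and a whole linear space of signed weights must be excluded at once.

### 1.2 Problem setup

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathcal X\times\Omega$. Here $\mathcal X=[-1,1]^p$, and $X$ has a fixed density bounded between two positive constants. The regression function is

$$m(t)=\arg\min_{\omega\in\Omega}E[d^2(Y,\omega)\mid X=t],$$

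and the target is $o=m(0)$.

A *feature space with $q$ links* is a nonrandom linear space $\Phi$ of real Borel functions on $\mathcal X$, of dimension at most $q+1$. One coefficient is not counted, because positive multiples of a weight give the same fit. Define

$$\mathcal M_n(\Phi)=\bigcup_{\phi}\ \arg\min_{\omega\in\Omega}\sum_{i=1}^n\phi(X_i)d^2(Y_i,\omega),\qquad \mathcal E_n(\Phi)=\inf_{\omega\in\mathcal M_n(\Phi)}d(\omega,o).\tag{1.2}$$

The union is over all $\phi\in\Phi$ that do not vanish on the whole sample. The set $\mathcal M_n(\Phi)$ is an analogue of the barycentric subspaces of Pennec (2018).

A *$q$-link estimator* is one that belongs to $\mathcal M_n(\Phi_n)$ with probability tending to one, for some sequence $\Phi_n$ of such spaces. The features need no smoothness, sign or moment conditions.

For (1.1), $\Phi_n$ is the space of affine functions and $q=p$, however $\mu$, $\beta$ and the links are estimated. Both estimators of Lin and Chen are therefore covered. With nonrandom bandwidths, kernel Fréchet regression has $q=0$ and local linear Fréchet regression has $q=p$.

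> *The quantity $\mathcal E_n(\Phi)$ is the error of an oracle that sees the data and the true value before choosing the links. A lower bound for it applies to every method of fitting them.*

### 1.3 Article structure

Section 2 introduces the model and the exponent, with examples. Section 3 states the lower bound, a matching upper bound and two consequences. Section 4 discusses the remaining questions. All proofs are in the Supplementary Materials that follow.

## 2. Fréchet regression modeling with finitely many links

### 2.1 The Euclidean benchmark

Suppose that $\Omega=\mathbb R^D$, that $Y$ is bounded, and that $m$ is a polynomial of degree at most $K$. Let $\psi(t)$ be the vector of monomials of degree at most $K$. The single feature

$$\phi(t)=\psi(0)^T\{E[\psi(X)\psi(X)^T]\}^{-1}\psi(t)$$

satisfies $E\phi(X)=1$ and $E[\phi(X)Y]=m(0)$. Its weighted mean is thus root-$n$ consistent, with $q=0$ and under arbitrary heteroscedasticity.

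### 2.2 An isotropic model on curved spaces

From now on, $\Omega$ is the sphere of curvature $1$ or the hyperbolic space of curvature $-1$, of dimension $D\ge2$. The function $m$ is $C^\infty$ on a neighborhood of $\mathcal X$. It maps $\mathcal X$ into a known closed ball $\mathcal B$ with center $o_*$ and radius $1/4$.

For $0<\sigma\le1/4$, let $\mathcal P(m,\sigma)$ consist of the laws for which

$$Y=\exp_{m(X)}\xi,\qquad |\xi|\le\sigma,\qquad \xi\text{ is orthogonally invariant given }X.\tag{2.1}$$

The law of $|\xi|$ may depend on $X$ arbitrarily.

Under (2.1), $m(t)$ is the conditional Fréchet mean. Indeed, every minimizer lies within $2\sigma$ of $m(t)$, the objective is strictly convex there, and its gradient vanishes at $m(t)$.

Put $v(t)=\log_om(t)\in\mathbb R^D$. Section S.2 shows that

$$E[\log_oY\mid X=t]=\Lambda(t)v(t),\qquad |\Lambda(t)-1|\le C\sigma^2.\tag{2.2}$$

In a Euclidean space, $\Lambda=1$. In a curved space, $\Lambda$ depends on the noise level and inherits its irregularity. See Pennec (2019) for related interactions between noise and curvature.

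We call a smooth map $g:\mathcal X\to\mathbb R^D$ *$K$-free* if the vectors $\partial^\alpha g(t)$, $1\le|\alpha|\le K$, are linearly independent at every $t$. This requires

$$D\ge D_K:=\binom{p+K}{p}-1.$$

Conversely, $\sum_{1\le|\alpha|\le K}b_\alpha t^\alpha$ is $K$-free whenever the $b_\alpha$ are linearly independent, because its derivatives form a triangular system. Throughout, we take

$$K=2\quad\text{if }1\le q\le p,\qquad K=q+1\quad\text{otherwise}.\tag{2.3}$$

### 2.3 A lattice-point exponent

For $a\in[0,\infty)^p$, let $\mathcal A(a)=\{\alpha\in\mathbb N_0^p\setminus\{0\}:a\cdot\alpha<1\}$. Define

$$\kappa=\kappa(p,q)=\min\Big\{\sum_{j=1}^pa_j:\#\mathcal A(a)\le q\Big\},\qquad \varrho=\frac1{2+\kappa}.\tag{2.4}$$

The minimum exists because the constraint set is closed and nonempty.

The definition has the following interpretation. On a box with sides $r^{a_j}$, the Taylor monomials of $v$ that are larger than $r$ are indexed by $\mathcal A(a)$. Since $\Lambda$ is unknown, one fitted link is spent to cancel each of them. The box contains about $nr^{\sum a_j}$ observations, and accuracy $r$ requires about $r^{-2}$. Theorem 3.1 shows that no other use of the links gives a better exponent.

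**Proposition 2.1.**

*(i) $\kappa(1,q)=1/(q+1)$, and $\kappa(p,q)=p-q/2$ for $q\le p$.*

*(ii) For fixed $p$, $\kappa(p,q)\sim p\,(p!\,q)^{-1/p}$ as $q\to\infty$.*

*(iii) If $b\ge1$ and $\kappa(p,q)\le b$, then $q+1\ge2^{p/b-1}$.*

*(iv) The minimum in (2.4) is unchanged if only the indices with $|\alpha|\le K$ are counted.*

*Example 1.* For a scalar covariate, $\varrho=(q+1)/(2q+3)$. On the two-dimensional sphere, $m(t)=\exp_{o_*}(t/6,t^2/6)$ has a $2$-free $v$, and one link gives the exponent $2/5$.

*Example 2.* For $q\le p$, $\varrho=2/(4+2p-q)$. This increases from $1/(p+2)$ at $q=0$ to $2/(p+4)$ at $q=p$.

*Example 3.* For $p=2$, the first values are as follows. The third link does not improve the exponent.

| $q$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| optimal $a$ | $(1,1)$ | $(\frac12,1)$ | $(\frac12,\frac12)$ | $(\frac12,\frac12)$ | $(\frac13,\frac12)$ |
| $\varrho$ | $1/4$ | $2/7$ | $1/3$ | $1/3$ | $6/17$ |

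To check the last two columns, let $a_1\le a_2$. If $a_1+a_2<1$, then $\mathcal A(a)$ contains $(1,0)$, $(0,1)$, $(1,1)$ and $(2,0)$. If $a_1+a_2<5/6$, it also contains $(0,2)$ or $(3,0)$.

## 3. Estimations and asymptotic properties

### 3.1 The lower bound

**Theorem 3.1.** *In the model of Section 2.2, suppose that $v$ is $K$-free, with $K$ as in (2.3). Let $0<\sigma\le1/4$. Let $\Phi_n$ be any sequence of feature spaces with $q$ links, possibly chosen with knowledge of $m$.*

*(i) For every $\epsilon>0$,*

$$\lim_{n\to\infty}\ \sup_{P\in\mathcal P(m,\sigma)}P\{\mathcal E_n(\Phi_n)>n^{-\varrho-\epsilon}\}=1.$$

*(ii) There are a single law $P\in\mathcal P(m,\sigma)$, with a jointly continuous conditional density, and a subsequence $n_j$ such that, almost surely,*

$$n_j^{\varrho+\epsilon}\,\mathcal E_{n_j}(\Phi_{n_j})\to\infty\qquad\text{for every }\epsilon>0.$$

*(iii) If $p=1$, the factor $n^{-\epsilon}$ in (i) may be replaced by any positive sequence tending to zero.*

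The theorem holds for each individual regression function, and only the noise law is chosen unfavorably. Part (ii) excludes an $O_p(n^{-\varrho-\epsilon})$ guarantee even if its constants may depend on the law. For $q=0$, it shows that kernels of higher order cannot improve on the exponent $1/(p+2)$, although $m$ is infinitely differentiable.

There is no conflict with the rate theorems of Lin and Chen, whose target is the population weighted fit. Theorem 3.1 limits their extension to the conditional Fréchet mean.

### 3.2 An estimator attaining the exponent

Let $a$ attain (2.4), and put $r=n^{-\varrho}$, $h_j=r^{a_j}$ and $\mathcal R_n=\prod_j[-h_j,h_j]$. Take the features

$$\phi_\alpha(t)=\mathbf 1_{\mathcal R_n}(t)\prod_{j=1}^p(t_j/h_j)^{\alpha_j},\qquad \alpha\in\mathcal A(a)\cup\{0\}.\tag{3.1}$$

To fit the links, we transform the response. Section S.2 constructs a chart $H$ on the unit ball about $o_*$ whose coordinates are harmonic. It satisfies

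$$E[H(Y)\mid X]=H(m(X)).\tag{3.2}$$

**Step 1.** Regress $H(Y_i)$ on the features (3.1) by least squares. Let $\widetilde m\in\mathcal B$ be the point whose image under $H$ is nearest to the fitted coefficient of $\phi_0$.

**Step 2.** Enumerate the rational combinations of (3.1) whose objective in (1.2) has a unique minimizer. Let $\widehat m$ be the first of these minimizers whose distance from $\widetilde m$ is within $1/n$ of the infimum.

Both steps are well defined with probability tending to one. Otherwise set $\widehat m=o_*$.

**Theorem 3.2.** *There is $\sigma_0>0$, depending only on $p,q,D$ and the bounds on the design density, such that the following holds. For every $m$ as in Section 2.2 and every $\sigma\le\sigma_0$, $\widehat m$ is a $q$-link estimator, and*

$$d(\widehat m,m(0))=O_p(n^{-\varrho})$$

*uniformly over $\mathcal P(m,\sigma)$.*

Step 2 does not improve on the pilot $\widetilde m$. Its purpose is to show that the exponent in Theorem 3.1 is reached within the class.

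### 3.3 A parametric example and other response spaces

The loss is caused by the form of the estimator, as the next result shows.

**Corollary 3.1.** *Let $D\ge D_K$. There is a nonempty open set $\mathscr B$ of parameters for the model*

$$m(t,\beta)=H^{-1}\Big(\sum_{|\alpha|\le K}\beta_\alpha t^\alpha\Big)$$

*with two properties. Under (2.1), least squares on $H(Y_i)$ estimates $\beta$ and $m(0,\beta)$ at rate $n^{-1/2}$. The conclusions of Theorem 3.1 nevertheless hold at every $\beta\in\mathscr B$.*

In the Euclidean case, $H$ is the identity and this is the model of Section 2.1.

The lower bound also has a version without constant curvature.

**Corollary 3.2.** *Let $\Omega$ be a complete Riemannian manifold whose Ricci tensor has rank at least $D_K$ at a point $o$. For every sufficiently small $\sigma>0$, there is a smooth $m$ with $m(0)=o$ for which conclusions (i)–(iii) of Theorem 3.1 hold.*

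This includes positive definite matrices of sufficiently large size with the affine-invariant metric, whose Ricci tensor has rank $D-1$.

## 4. Conclusions and future works

For nondegenerate regression functions and small isotropic noise on spheres and hyperbolic spaces, the best pointwise exponent with $q$ links is $1/\{2+\kappa(p,q)\}$. It is below $1/2$ for every $q$, and the deficit has order $q^{-1/p}$ for fixed $p$. By Proposition 2.1(iii), keeping the exponent bounded away from zero as $p$ grows requires exponentially many links. In these statements the response dimension must be at least $D_K$, so it grows with $p$ and $q$.

Several questions remain. For $p\ge2$, our bounds differ by a factor $n^{o(1)}$. The unfavorable noise level is only continuous, and the exponent under a Hölder condition on that level is not determined here. We also do not treat features constructed from the sample, or the exact exponent when $D<D_K$.

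## Supplementary Materials

Constants $c,C>0$ may change from line to line. They never depend on $n$ or on the feature space. Matrices carry the Frobenius norm, and $\|w\|_1,\|w\|_2$ are the unnormalized norms on $\mathbb R^n$.

### S.1 Proof of Proposition 2.1

Suppose that $\mathcal A(a)$ has at most $q$ elements of degree at most $q+1$. Considering the multiples of the unit vector $e_j$ gives

$$a_j\ge1/(q+1).\tag{S.1}$$

Hence all elements of $\mathcal A(a)$ have degree at most $q$. This proves (iv) for $K=q+1$. It also gives $\kappa(1,q)$, since $a_1=1/(q+1)$ is feasible when $p=1$.

Now let $q\le p$, and suppose that $\mathcal A(a)$ has at most $q$ elements of degree at most $2$. Let $k_j$ count how many of $e_j,2e_j$ belong to it. Then $a_j\ge1-k_j/2$, so $\sum a_j\ge p-q/2$. Equality is attained in (2.4) by taking $q$ entries equal to $1/2$ and the others equal to $1$. This completes (i) and (iv).

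For (ii), the cubes $\alpha+[0,1)^p$, $\alpha\in\mathcal A(a)\cup\{0\}$, cover the simplex $\{z\ge0:a\cdot z<1\}$. For an optimal $a$, it follows that

$$q+1\ge\frac1{p!\prod_j a_j}\ge\frac{(p/\kappa)^p}{p!}.$$

Conversely, $a_j=1/\ell$ is feasible when $q+1\ge\binom{p+\ell-1}{p}$. The two bounds are asymptotically equal.

For (iii), put $\ell=\lceil p/b\rceil-1$. The $\ell$ smallest entries of an optimal $a$ have sum at most $\ell b/p<1$. All nonzero zero-one vectors on these coordinates thus belong to $\mathcal A(a)$, so $q+1\ge2^\ell$. ∎

### S.2 Geometric preliminaries

Write $Z_i=\log_oY_i$, so that $|Z_i|\le3/4$. Let $\mathrm{sn}$ denote $\sin$ on the sphere and $\sinh$ on the hyperbolic space.

**Reduction to a linear problem.** Put $W=\{(\phi(X_i))_{i\le n}:\phi\in\Phi\}$. We claim that

$$\mathcal E_n(\Phi)\ge c\,\mathcal S_n(\Phi),\qquad \mathcal S_n(\Phi):=\inf_{w\in W\setminus\{0\}}\frac{|\sum_iw_iZ_i|}{\|w\|_1}.\tag{S.2}$$

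On $|z|\le1/4$, the function $\frac12\sum_iw_id^2(Y_i,\exp_oz)$ is smooth and has Hessian bounded by $C\|w\|_1$. Its gradient at zero is $-\sum_iw_iZ_i$. At a minimizer $\omega$ within distance $1/4$ of $o$ the gradient vanishes, so

$$\Big|\sum_iw_iZ_i\Big|\le C\|w\|_1d(\omega,o).$$

For a more distant minimizer this inequality is trivial. This proves (S.2).

**The effect of isotropic noise.** Let $Y$ have an isotropic law of radius at most $\tau\le1/4$ about $\exp_oz$, where $|z|\le1/2$. Taylor expansion in $\xi$, in a smooth orthonormal frame, gives

$$E\log_oY=z+\frac{E|\xi|^2}{2D}\Gamma(z)+O(\tau^3),\qquad \Gamma(z)=(\Delta\log_o)(\exp_oz).\tag{S.3}$$

Here $\Delta$ is the Laplace–Beltrami operator, and the remainder bound holds in the $C^1$ norm in $z$.

The left side is equivariant under orthogonal maps. It is therefore a multiple of $z$ and vanishes at zero. In polar coordinates,

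$$\Gamma(z)=\gamma(|z|)z,\qquad \gamma(s)=(D-1)\frac{\mathrm{sn}(2s)-2s}{2s\,\mathrm{sn}^2s}.$$

The function $\gamma$ extends continuously to $[0,1/2]$ and has no zero there. The remainder in (S.3) vanishes at $z=0$, so it is $O(\tau^3|z|)$. This proves (2.2).

**A family of noise laws.** Fix a radial probability density on the unit ball of $\mathbb R^D$ that is the square of a smooth compactly supported function. Let $\pi_0$ and $\pi_1$ be its rescalings by $\tau$ and $\tau/2$, where $\tau\le\sigma$. For a Borel function $\theta:\mathcal X\to[-1/2,1/2]$, let $P_\theta\in\mathcal P(m,\sigma)$ have the conditional noise law

$$\{\tfrac12+\theta(t)\}\pi_0+\{\tfrac12-\theta(t)\}\pi_1.$$

Then

$$E_\theta[Z_i\mid X_i=t]=g_0(t)+\theta(t)g(t),\qquad g=G\circ v,\tag{S.4}$$

where $g_0$ and $G$ do not depend on $\theta$, and $|g|\le2$. By (S.3), $G=c_0\tau^2\{\Gamma+O(\tau)\}$ in $C^1$, for a constant $c_0>0$. Fix $\tau$ small. Then $g(t)$ is a scalar multiple of $v(t)$, with a factor bounded away from zero.

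The square root of the conditional density of $Z_i$ is the Euclidean norm of a pair of uniformly Lipschitz functions supported in the unit ball. Translating $Z_i$ by $z_i$ therefore changes its law by at most $C|z_i|$ in Hellinger distance. Squared Hellinger distances are subadditive for product measures. Hence, given the design and uniformly in $\theta$,

$$d_{\rm TV}\big((Z_i)_i,(Z_i+z_i)_i\big)\le C\Big(\sum_i|z_i|^2\Big)^{1/2}.\tag{S.5}$$

**The harmonic chart.** The Frobenius method gives an odd analytic solution $\chi(s)=s+O(s^3)$ of

$$(\mathrm{sn}^{D-1}\chi')'=(D-1)\,\mathrm{sn}^{D-3}\chi.$$

As long as $\chi$ is positive, $\mathrm{sn}^{D-1}\chi'$ increases. Thus $\chi'>0$ on $[0,1]$. Consequently,

$$H(\exp_{o_*}z)=\chi(|z|)\,z/|z|$$

is a smooth chart whose differential at $o_*$ is the identity. The differential equation says that $\Delta H=0$. The mean value property of harmonic functions on spaces of constant curvature gives (3.2).

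### S.3 A sampling lemma

The unfavorable noise level must be chosen before the design is drawn. The following lemma permits this without any regularity of the features. We identify a function with its vector of sample values when writing $\|f\|_1$ and $\|f\|_2$.

**Lemma S.1.** *Let $\mathcal F$ be a space of Borel functions on $\mathcal X$ of dimension at most $N$, and let $0<\eta<1$. For each $n$, there are nonrandom continuous functions $\lambda_1,\dots,\lambda_N:\mathcal X\to[-1,1]$ such that, with probability at least $1-\eta$,*

$$\|f\|_1\le C(N,\eta)\Big\{\max_l\Big|\sum_i\lambda_l(X_i)f(X_i)\Big|+\|f\|_2\Big\}\qquad\text{for all }f\in\mathcal F.$$

*Proof.* Call a point $t$ *covered* if $|f(t)|\le\|f\|_2$ for all $f\in\mathcal F$. We first use the standard leave-one-out bound for leverages.

Add an independent point $X_{n+1}$, and consider the orthogonal projection of $\mathbb R^{n+1}$ onto $\{(f(X_i))_{i\le n+1}:f\in\mathcal F\}$. By exchangeability, its last diagonal entry has mean at most $N/(n+1)$. If that entry is at most $1/2$, then $X_{n+1}$ is covered by the first $n$ points. Thus $X_{n+1}$ fails to be covered with probability at most $2N/n$.

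Let $A$ be the nonrandom set of points that fail to be covered with probability at most $\eta/(5N)$. Markov's inequality gives $P(X\notin A)\le C/n$.

The evaluation functionals $\mathrm{ev}_t$, $t\in A$, are bounded in any fixed norm on $\mathcal F^*$. To see this, choose $R$ so that $\sum_i|\mathrm{ev}_{X_i}|^2\le R^2$ with probability at least $1/2$. This event meets the event that $t$ is covered, so $|\mathrm{ev}_t|\le R$.

Among these functionals, choose a basis $\mathrm{ev}_{t_j}$ of their span whose absolute determinant is at least half the supremum. By Cramer's rule, every $\mathrm{ev}_t$, $t\in A$, has coefficients at most $2$ in absolute value. With probability at least $1-\eta/5$, all the $t_j$ are covered, and then

$$\sup_A|f|\le2N\|f\|_2\qquad(f\in\mathcal F).\tag{S.6}$$

Apply Auerbach's lemma and the Hahn–Banach theorem to $\{f\mathbf 1_A:f\in\mathcal F\}\subset L^1(P_X)$. They give a basis $f_l$ with $E|f_l|=1$, and functions $|\lambda_l|\le1$ vanishing off $A$, such that $E[\lambda_lf_j]=\delta_{lj}$. Add zero functions if there are fewer than $N$. Then

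$$f\mathbf 1_A=\sum_lE[\lambda_lf]\,f_l$$

outside a null set. By finite dimensionality, this set can be chosen independently of $f$.

Put $\|f\|_*=n\max_l|E[\lambda_lf]|$. By Markov's inequality, each of the following holds with probability at least $1-\eta/5$, simultaneously for all $f$ and $l$:

$$\#\{i:X_i\notin A\}\le C,\qquad \|f\mathbf 1_A\|_1\le C\|f\|_*,$$

$$\Big|\sum_i(\lambda_lf)(X_i)-nE[\lambda_lf]\Big|^2\le CnE[f^2\mathbf 1_A].$$

For the second bound, apply the inequality to $\sum_l\|f_l\|_1$. For the third, sum the left side over $l$ and over an orthonormal basis of $\{f\mathbf 1_A\}$ in $L^2(P_X)$. That sum has mean at most $N^2n$.

By (S.6), $nE[f^2\mathbf 1_A]\le C\|f\|_*\|f\|_2$. The third bound therefore yields

$$\|f\|_*\le2\max_l\Big|\sum_i(\lambda_lf)(X_i)\Big|+C\|f\|_2.$$

The first two bounds yield $\|f\|_1\le C\|f\|_*+C\|f\|_2$. Together these give the stated inequality.

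Finally, Lusin's theorem replaces the $\lambda_l$ by continuous functions with values in $[-1,1]$ that agree with them outside a set of probability $\eta/(5n)$. ∎

### S.4 A lower bound for all links simultaneously

For a map $g:\mathcal X\to\mathbb R^D$, define

$$V_g(r)=\sup_LP\{\operatorname{dist}(g(X),L)\le r\},$$

where $L$ ranges over the $q$-dimensional linear subspaces of $\mathbb R^D$.

We use the following theorem of Wongkew (1993). In a Euclidean ball of radius $R$, the points within distance $\epsilon\le1$ of the zero set of a nonzero polynomial have volume at most $C\epsilon$. The constant depends only on $R$, the dimension and the degree. The use of such tubes to bound the probability of ill conditioning follows Demmel (1988).

**Lemma S.2.** *Let $D>q$, let $g$ be as in (S.4), and let $b,\eta\in(0,1/2]$. There are $c,r_0>0$ with the following property. Suppose that*

$$0<r\le r_0,\qquad nr^2V_g(2r)\le1.$$

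*Then, for every feature space $\Phi$ with $q$ links, there is a random continuous function $\vartheta$ with $|\vartheta|\le b$ such that*

$$E_\vartheta\,P_{\theta_0+\vartheta}\{\mathcal S_n(\Phi)\le cr\}\le\eta$$

*for every Borel function $\theta_0$ with $|\theta_0|\le1/2-b$.*

*Proof. Step 1: few design points lie near any subspace.* Take a net of at most $Cr^{-D^2}$ subspaces whose orthogonal projections approximate every rank-$q$ projection within $r/2$.

For a subspace $L$ in the net, the number of indices with $\operatorname{dist}(g(X_i),L)\le2r$ is binomial with mean at most $r^{-2}$. By Chernoff's bound, it exceeds $3r^{-2}$ with probability at most $\exp(-r^{-2})$.

Choose $r_0$ small. With probability at least $1-\eta/4$, every $L$ then has at most $3r^{-2}$ indices with $\operatorname{dist}(g(X_i),L)\le r$. The Cauchy–Schwarz inequality on these indices gives

$$r\|w\|_1\le\sum_i|w_i|\operatorname{dist}(g(X_i),L)+2\|w\|_2\qquad\text{for all }w\text{ and }L.\tag{S.7}$$

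*Step 2: the random noise level.* Apply Lemma S.1, with $\eta/4$ and $N=D(q+1)$, to the span of the functions $\phi\langle g,y\rangle$, where $\phi\in\Phi$ and $y\in\mathbb R^D$. Put

$$\vartheta=\frac bN\sum_{l=1}^Nu_l\lambda_l,$$

where $u$ is uniform on $[-1,1]^N$ and independent of the design. Condition on a design for which (S.7) and the conclusion of Lemma S.1 hold.

Let $k=\dim W\le q+1$. We may assume $k\ge1$, since otherwise $\mathcal S_n=\infty$. Let $B$ be an $n\times k$ matrix whose columns form an orthonormal basis of $W$, and denote its rows by $B_i^T$. By (S.4),

$$M:=\sum_iZ_iB_i^T=M_0+\sum_lu_lM_l+\Xi.\tag{S.8}$$

Here $M_0$ is fixed by the design and $\theta_0$, and

$$M_l=\frac bN\sum_i\lambda_l(X_i)g(X_i)B_i^T,\qquad \Xi=\sum_i(Z_i-E[Z_i\mid X_i,u])B_i^T.$$

We regard $M$ as an affine function of $(u,\Xi)\in\mathbb R^{N+Dk}$.

*Step 3: every weight is moved in at least $q+1$ directions.* For $\zeta\in\mathbb R^k\setminus\{0\}$, put $w=B\zeta$ and define the linear map

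$$T_\zeta(u,\Xi)=\sum_lu_lM_l\zeta+\Xi\zeta\in\mathbb R^D.$$

For a unit vector $y$,

$$|T_\zeta^*y|^2=\sum_l\langle M_l\zeta,y\rangle^2+\|w\|_2^2.$$

Lemma S.1 therefore gives

$$\sum_i|w_i|\,|\langle g(X_i),y\rangle|+\|w\|_2\le C|T_\zeta^*y|.$$

Let $s_1\ge\dots\ge s_D$ be the singular values of $T_\zeta$, and let $L$ be spanned by its first $q$ left singular vectors. Sum the last inequality over the remaining left singular vectors, and use (S.7). This gives

$$r\|w\|_1\le Cs_{q+1}\le Cs_k.\tag{S.9}$$

*Step 4: an accurate fit forces $(u,\Xi)$ into a thin tube.* Suppose that $\mathcal S_n(\Phi)\le\epsilon r$. By (S.9), some $\zeta\ne0$ satisfies $|M\zeta|\le C\epsilon s_k$.

The image of the unit ball under $T_\zeta$ contains the ball of radius $s_k$ in a $k$-dimensional subspace. By the Cauchy–Binet formula, some projection $\Pi_I$ onto $k$ coordinates has absolute determinant at least $\binom Dk^{-1/2}$ on that subspace. Since $\Pi_I$ is a contraction, its least singular value there has the same lower bound.

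Hence a change of $(u,\Xi)$ of length at most $C\epsilon$ makes $\Pi_IM\zeta=0$. Thus $(u,\Xi)$ lies within $C\epsilon$ of the zero set of

$$\prod_{|I|=k}\det\Big\{\Pi_I\Big(M_0+\sum_lu_lM_l+\Xi\Big)\Big\}.$$

This polynomial does not depend on $\zeta$, and its degree is $k\binom Dk$. It is nonzero because $\Xi$ ranges over all $D\times k$ matrices.

*Step 5: the tube has small probability.* We have $E|\Xi|^2\le\sum_i|B_i|^2=k$. Let $U$ be an independent matrix, uniform in the ball of radius $\rho$.

Replacing each $Z_i$ by $Z_i+UB_i$ replaces $\Xi$ by $\Xi+U$, and $\sum_i|UB_i|^2=|U|^2$. By (S.5), the laws of $(u,\Xi)$ and $(u,\Xi+U)$ differ by at most $C\rho$ in total variation. The second law has density at most $C\rho^{-Dk}$.

Restricting to $|\Xi|\le R$ and applying Wongkew's theorem, we find that the conditional probability of $\mathcal S_n(\Phi)\le\epsilon r$ is at most

$$k/R^2+C\rho+C(R)\rho^{-Dk}\epsilon.$$

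Choose $R$, then $\rho$, then $\epsilon$, to make this at most $\eta/2$ for every $k\le q+1$. These choices do not depend on the design, $\Phi$ or $\theta_0$. The excluded designs have probability at most $\eta/2$. ∎

### S.5 A uniform volume estimate

It remains to bound $V_g$. Order monomials by degree and then lexicographically. The *initial monomial* of a nonzero polynomial is its smallest monomial with a nonzero coefficient. Initial monomials are multiplicative.

The passage to initial monomials follows de Fernex, Ein and Mustață (2004). Their degeneration and the formula of Howald (2001) identify $\kappa$ as the least log canonical threshold of an ideal of colength at most $q+1$, although we do not need this identification.

Real sublevel exponents can be unstable under perturbation (Varchenko, 1976), so we pass through the complex domain. Two published results are used.

- **Semicontinuity** (Demailly and Kollár, 2001, Theorem 0.2). Suppose that holomorphic functions $Q_j$ converge to $Q$ uniformly near $0\in\mathbb C^p$. If $0<e<e'$ and $|Q|^{-2e'}$ is integrable near zero, then $|Q_j|^{-2e}\to|Q|^{-2e}$ in $L^1$ on a neighborhood of zero.
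- **The Yomdin–Gromov lemma** (Gromov, 1987; see Binyamini and Novikov, 2020). A semialgebraic subset of $[-1,1]^p$ is the union of the images of boundedly many $C^s$ maps from cubes $(0,1)^j$, $j\le p$, whose derivatives of orders $1,\dots,s$ are bounded by one. The number of maps depends only on $p$, $s$, and the number and degrees of the defining polynomials.

**Lemma S.3.** *Let $Q_0$ be a real polynomial of degree at most $\ell$ whose initial monomial $z^\alpha$ has $\max_j\alpha_j\le J$, where $J\ge1$. For every $0<e<1/J$, there are $\delta,C>0$ such that*

$$\operatorname{vol}\{z\in[-\delta,\delta]^p:|Q(z)|\le\epsilon\}\le C\epsilon^e$$

*for all $\epsilon>0$ and all real polynomials $Q$ of degree at most $\ell$ whose coefficients are within $\delta$ of those of $Q_0$.*

*Proof.* Choose positive weights $b_j$ for which $z^\alpha$ is the unique monomial of least weight in $Q_0$. As $\tau\downarrow0$,

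$$\tau^{-b\cdot\alpha}Q_0(\tau^{b_1}z_1,\dots,\tau^{b_p}z_p)$$

converges to a nonzero multiple of $z^\alpha$. The function $|z^\alpha|^{-2e'}$ is locally integrable on $\mathbb C^p$ for every $e'<1/J$. By semicontinuity and rescaling, $|Q_0|^{-2e'}$ is integrable near zero for every such $e'$.

Fix $e'\in(e,1/J)$. A second application of semicontinuity bounds the integral of $|Q|^{-2e'}$ on some complex ball $\{|z|<\delta_1\}$, uniformly for $Q$ near $Q_0$. Indeed, otherwise there would be $Q_j\to Q_0$ whose integrals over the balls of radius $1/j$ diverge. Therefore

$$\operatorname{vol}_{2p}\{z\in\mathbb C^p:|z|<\delta_1,\ |Q(z)|\le\epsilon\}\le C\epsilon^{2e'}.\tag{S.10}$$

Take $\delta\le\min\{1,\delta_1/(2\sqrt p)\}$ small, and let $A$ be the real sublevel set in the statement. We may assume that $\epsilon$ is small and that $\operatorname{vol}A>0$. Fix an integer $s\ge2$ with $e'-p/s\ge e$.

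By the Yomdin–Gromov lemma and the area formula, there are a chart $\psi:(0,1)^p\to A$ and a point $y_0$ such that

$$|\det\psi'(y_0)|\ge c\operatorname{vol}A.$$

Let $\widetilde\psi$ be the Taylor polynomial of $\psi$ at $y_0$ of degree $s-1$, and put $h=\epsilon^{1/s}$. Some real cube of side $h$ with vertex $y_0$ lies in $(0,1)^p$. On it, $|\psi-\widetilde\psi|\le C\epsilon$, and hence $|Q\circ\widetilde\psi|\le C\epsilon$.

The polynomial $Q\circ\widetilde\psi$ has bounded degree. By rescaling and equivalence of norms, the same bound holds, with another constant, on the complex polydisc $\mathbb D$ of radius $h$ about $y_0$. For small $\epsilon$, we also have $\widetilde\psi(\mathbb D)\subset\{|z|<\delta_1\}$.

By Bézout's theorem, each point has at most $s^p$ preimages under $\widetilde\psi$ at which the Jacobian is nonzero. The sub-mean inequality, the area formula and (S.10) now give

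$$\pi^ph^{2p}|\det\psi'(y_0)|^2\le\int_{\mathbb D}|\det\widetilde\psi'|^2\le s^p\operatorname{vol}_{2p}\widetilde\psi(\mathbb D)\le C\epsilon^{2e'}.$$

Thus $\operatorname{vol}A\le C\epsilon^{e'-p/s}\le C\epsilon^e$. ∎

**Lemma S.4.** *Let $g$ be $K$-free, with $K$ as in (2.3). For every $\epsilon>0$,*

$$V_g(r)\le C_\epsilon r^{\kappa-\epsilon}\qquad(0<r\le1).$$

*If $p=1$, this also holds with $\epsilon=0$.*

*Proof.* We may assume $\epsilon<\kappa$. Fix an integer $s\ge K$ with $p/s\le\epsilon/2$. Let $g_t(z)$ be the Taylor polynomial of $g(t+z)$ of degree $s$. We first show that there are $\delta,C>0$ such that

$$\operatorname{vol}\{z\in[-\delta,\delta]^p:\operatorname{dist}(g_t(z),L)\le r\}\le Cr^{\kappa-\epsilon/2}\tag{S.11}$$

for all $t\in\mathcal X$, all $q$-dimensional $L$ and all $r>0$.

By compactness, it suffices to prove this for small $r$ and for pairs $(t',L')$ near a given pair $(t,L)$. If $g(t)\notin L$, the set is empty when $\delta$ and $r$ are small. So suppose that $g(t)\in L$.

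The polynomials $\langle y,g_t\rangle$, $y\perp L$, have no constant term. By freeness, their truncations to degree $K$ form a subspace of codimension at most $q$ in the span of $\{z^\alpha:1\le|\alpha|\le K\}$. Gaussian elimination gives a set $S$ containing all but at most $q$ of these indices, and vectors $y_\alpha\perp L$, such that $\langle y_\alpha,g_t\rangle$ has initial monomial $z^\alpha$ for each $\alpha\in S$.

By Proposition 2.1(iv), every $a\ge0$ with $a\cdot\alpha\ge1$ on $S$ has $\sum_ja_j\ge\kappa$. Linear programming duality then gives rational numbers $\nu_\alpha\ge0$ with

$$\sum_{\alpha\in S}\nu_\alpha\alpha\le(1,\dots,1),\qquad \sum_{\alpha\in S}\nu_\alpha\ge\kappa.$$

Let $J$ be a common denominator, and let $\Pi_{L'}$ be the orthogonal projection onto $(L')^\perp$. Define

$$Q_{t',L'}(z)=\prod_{\alpha\in S}\langle y_\alpha,\Pi_{L'}g_{t'}(z)\rangle^{J\nu_\alpha}.$$

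This polynomial depends continuously on $(t',L')$. At $(t,L)$, every exponent of its initial monomial is at most $J$. Moreover, $\operatorname{dist}(g_{t'}(z),L')\le r$ implies $|Q_{t',L'}(z)|\le Cr^{J\kappa}$. Lemma S.3, with $e$ close to $1/J$, proves (S.11).

Now partition $\mathcal X$ into $O(r^{-p/s})$ cubes of side at most $r^{1/s}$. On each cube, $g$ differs by $O(r)$ from its Taylor polynomial at the center. Summing (S.11) and using the bounded design density proves the first assertion.

For $p=1$, we have $K=q+1$. Choose a unit vector $y\perp L$. By freeness and uniform continuity, $\mathcal X$ splits into a bounded number of intervals, on each of which $|\langle y,g^{(j)}\rangle|\ge c$ for some $1\le j\le q+1$. The constants do not depend on $y$.

The classical sublevel inequality states that $|f^{(j)}|\ge c$ on an interval implies $\operatorname{vol}\{|f|\le r\}\le C_j(r/c)^{1/j}$; see Carbery, Christ and Wright (1999). Hence $V_g(r)\le Cr^{1/(q+1)}$. ∎

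### S.6 Proof of Theorem 3.1

Freeness gives $D\ge D_K>q$. The map $g$ in (S.4) is a multiple of $v$ with a factor bounded away from zero, so $V_g(r)\le V_v(Cr)$. Lemma S.4, applied to $v$, therefore gives its bounds for $V_g$.

Fix $\epsilon>0$ and put $r=n^{-\varrho-\epsilon/2}$. Since $\varrho(2+\kappa)=1$, these bounds imply $nr^2V_g(2r)\to0$. Lemma S.2 thus applies for all large $n$.

Take $b=1/2$ and $\theta_0=0$. Some realization of $\vartheta$ has $P_\vartheta\{\mathcal S_n\le cr\}\le\eta$. By (S.2), and because $\eta$ is arbitrary, (i) follows.

For $p=1$, we may instead take $r=c'n^{-\varrho}$ with a small fixed $c'>0$. This proves (iii).

For (ii), apply Lemma S.2 with $b_j=2^{-j-1}$, $\eta_j=2^{-j}$ and $r=n_j^{-\varrho-1/(2j)}$. Choose the increasing integers $n_j$ large enough for the lemma to apply and for its threshold $cr$ to exceed $n_j^{-\varrho-1/j}$.

Take the resulting functions $\vartheta_j$ independent, and put $\theta=\sum_{j\ge1}\vartheta_j$. The series converges uniformly, so $\theta$ is continuous and $|\theta|\le1/2$. Conditioning on all terms except the $j$th gives

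$$E\,P_\theta\{\mathcal S_{n_j}(\Phi_{n_j})\le n_j^{-\varrho-1/j}\}\le2^{-j}.$$

For almost every $\theta$, these probabilities are therefore summable in $j$. Fix such a $\theta$. The Borel–Cantelli lemma and (S.2) prove (ii) for $P=P_\theta$, whose conditional density is jointly continuous. ∎

### S.7 Proof of Theorem 3.2

Let $\boldsymbol\phi$ be the vector of the features (3.1), and let $N_n$ be the number of design points in $\mathcal R_n$. Their rescaled coordinates have a density bounded below on $[-1,1]^p$. By Chebyshev's inequality, with probability tending to one,

$$N_n\asymp nr^\kappa=r^{-2},\qquad \sum_i\boldsymbol\phi(X_i)\boldsymbol\phi(X_i)^T\succeq cN_nI.$$

We work on this event.

By (S.1) and Taylor's theorem, any fixed smooth function $f$ satisfies

$$f(t)=f(0)+\sum_{\alpha\in\mathcal A(a)}b_{n,\alpha}\phi_\alpha(t)+O(r)\qquad(t\in\mathcal R_n)\tag{S.12}$$

for suitable coefficients $b_{n,\alpha}$.

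**An accurate weight exists.** Let $\Lambda_i=\Lambda(X_i)$ be as in (2.2). For small $\sigma_0$, we have $1/2\le\Lambda_i\le3/2$. Let $\mathbf e_0$ select the coordinate $\alpha=0$, and define

$$w_i=\boldsymbol\phi(X_i)^T\Big\{\sum_l\Lambda_l\boldsymbol\phi(X_l)\boldsymbol\phi(X_l)^T\Big\}^{-1}\mathbf e_0.\tag{S.13}$$

This weight belongs to the feature space, and $\sum_iw_i\Lambda_i\phi_\alpha(X_i)=\mathbf 1\{\alpha=0\}$. It vanishes outside $\mathcal R_n$ and satisfies $|w_i|\le C_0/N_n$, with $C_0$ independent of $m$ and $\sigma$. Consequently,

$$\|w\|_1\le C_0,\qquad \|w\|_2\le Cr,\qquad \Big|\sum_iw_i-1\Big|\le C\sigma^2.$$

By (2.2) and (S.12) for $v$, the conditional mean of $\sum_iw_iZ_i$ is $O(r)$. Its conditional variance is $O(r^2)$. Hence $|\sum_iw_iZ_i|=O_p(r)$.

**The global minimizer is accurate.** Put $F(\omega)=\frac12\sum_iw_id^2(Y_i,\omega)$. For large $n$, we have $d(Y_i,o)\le2\sigma$ whenever $w_i\ne0$. With $s=d(\omega,o)$ and small $\sigma_0$, the triangle inequality gives

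$$2F(\omega)-2F(o)\ge s^2/2-C_0(4\sigma s+8\sigma^2).$$

Thus global minimizers exist, and all of them lie within $C_1\sigma$ of $o$.

The Hessian of $z\mapsto\frac12d^2(y,\exp_oz)$ is smooth near $(y,z)=(o,0)$ and equals the identity there. For $|z|\le C_1\sigma$, the Hessian of $F\circ\exp_o$ is therefore $I+O(\sigma)$, which is at least $I/2$ for small $\sigma_0$. The minimizer $\omega^*$ is unique, and

$$d(\omega^*,o)\le2\Big|\sum_iw_iZ_i\Big|=O_p(r).$$

A sufficiently close rational coefficient vector satisfies the same estimates. We may thus take $\omega^*$ among the candidates of Step 2.

**The data select an accurate fit.** The least squares coefficient in Step 1 uses the weights (S.13) with every $\Lambda_l$ replaced by one. By (3.2) and (S.12) for $H\circ m$, it equals $H(o)+O_p(r)$. Since $H$ is bi-Lipschitz on $\mathcal B$, we get $d(\widetilde m,o)=O_p(r)$. Finally,

$$d(\widehat m,o)\le2d(\widetilde m,o)+d(\omega^*,o)+1/n=O_p(r).$$

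None of these bounds depends on the choice of $P\in\mathcal P(m,\sigma)$. ∎

### S.8 Proofs of the corollaries

*Proof of Corollary 3.1.* Choose linearly independent vectors $b_\alpha$, $1\le|\alpha|\le K$. Put $\beta_0=0$ and $\beta_\alpha=\delta b_\alpha$. The differential of $H$ at $o_*$ is the identity, so $v/\delta\to\sum b_\alpha t^\alpha$ in $C^K$ as $\delta\to0$.

For small $\delta$, the map $v$ is therefore $K$-free, and $m(\mathcal X)$ lies in the interior of $\mathcal B$. Both properties persist on a neighborhood $\mathscr B$ of this parameter, so Theorem 3.1 applies there.

By (3.2), $H(Y)$ follows a linear regression with bounded, conditionally centered errors and a nonsingular population Gram matrix. Least squares is thus root-$n$ consistent for $\beta$, and hence for $m(0,\beta)=H^{-1}(\beta_0)$. ∎

*Proof of Corollary 3.2.* In a sufficiently small normal ball about $o$, model (2.1) still has conditional Fréchet mean $m$. The proofs of (S.2), the expansion (S.3), the identity (S.4) and the bound (S.5) remain valid with smaller radii. Lemma S.2 uses no other geometry.

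We still have $G(0)=0$, since $\log_oY=\xi$ when the noise is centered at $o$. The standard expansion of the Laplacian in normal coordinates gives

$$\Gamma(z)=-\tfrac23\operatorname{Ric}_o(z)+O(|z|^2).$$

For small $\tau$, the differential $G'(0)$ therefore has rank at least $D_K$. Choose vectors $b_\alpha$, $1\le|\alpha|\le K$, whose images under $G'(0)$ are linearly independent. Put

$$m(t)=\exp_o\Big(\delta\sum_{1\le|\alpha|\le K}b_\alpha t^\alpha\Big).$$

Then $g/\delta\to\sum G'(0)b_\alpha t^\alpha$ in $C^K$, so $g$ is $K$-free for small $\delta$. Apply Lemma S.4 directly to $g$, and continue as in Section S.6. ∎
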